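# Over-relaxed iterative proportional fitting: the safe range of exponents has width of order $1/\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract** The Iterative Proportional Fitting procedure is over-relaxed by raising every divisor to a fixed power $1+\theta$. Suppose that each target marginal is at least the fraction $1/n$ of its total. Let $c<2/3$, let $\theta$ lie below a constant depending only on $c$, and let $\theta^2\log n\le c$. Then the even and odd subsequences converge to explicit limits, for every nonnegative input matrix without zero rows or columns. The classical necessary and sufficient conditions for convergence carry over, and so does the formula for the limiting $L_1$-error when the error is read after one exact fitting step. Conversely, for small $\theta$ there is a positive $n\times n$ matrix with $\theta^2\log n\le1+o(1)$ on which doubly stochastic scaling cycles. Hence the critical value of $\theta\sqrt{\log n}$ lies asymptotically between $\sqrt{2/3}$ and $1$.

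**Keywords** Biproportional fitting · Matrix scaling · Over-relaxation · Sinkhorn algorithm · Maximal inequalities

## 1 Introduction

We extend the convergence theorem for the Iterative Proportional Fitting (IPF) procedure to over-relaxed steps. Let $A=((a_{ij}))$ be a *weight matrix*, that is, nonnegative with no zero row or column. Let $r$ and $s$ be positive target marginals. A plus-sign or a set in a subscript denotes a sum. Fix $\omega=1+\theta$ with $0\le\theta<1$. Starting from $A(-1)=A$, the *over-relaxed sequence* is given by
$$a_{ij}(t+1)=a_{ij}(t)\Big(\frac{r_i}{a_{i+}(t)}\Big)^{\omega}\ \ (t\text{ even}),\qquad a_{ij}(t+1)=a_{ij}(t)\Big(\frac{s_j}{a_{+j}(t)}\Big)^{\omega}\ \ (t\text{ odd}).\tag{1}$$
The case $\theta=0$ is the ordinary IPF sequence. Lack of fit is measured by the $L_1$-error
$$f(A(t))=\sum_i|a_{i+}(t)-r_i|+\sum_j|a_{+j}(t)-s_j|.$$

The marginals are said to have *size at most* $n$, where $n\ge2$, when $r_i\ge r_+/n$ and $s_j\ge s_+/n$ for all $i$ and $j$. Doubly stochastic scaling of an $n\times n$ matrix is the main example. For such marginals we prove that the classical theory remains valid under either of two conditions:

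- **(S1)** $0<\theta<1/2$ and $e^{\theta\Lambda_0}\le\omega\Lambda_0$, where $\Lambda_0=(1+2\theta)\log n\,/\,(1-\theta-2\theta^2)$.
- **(S2)** $\theta^2\log n\le c$ and $0<\theta\le\theta_0(c)$ for some $c\in(0,2/3)$. Here $\theta_0(c)>0$ is supplied by Lemma 2.

Neither condition involves the matrix $A$. Condition (S1) is explicit: it admits $\omega=1.2$ for $n=1000$, and $\omega=1.1$ for $n=10^{11}$. Condition (S2) has the right order of magnitude, since for small $\theta$ the constant $2/3$ cannot be replaced by any number above $1$. We do not determine the exact constant.

### 1.1 The literature on biproportional fitting

The procedure was popularized by Deming and Stephan (1940). Its convergence theory is due to Bacharach (1965), Sinkhorn and Knopp (1967), Csiszár (1975), and others. Pukelsheim (2014, Theorem 3) collects five equivalent conditions for convergence. He derives them from a formula for the limiting $L_1$-error, which rests on the convergence of the even subsequence (Gietl and Reffel 2013).

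The two limits that arise when no fit exists are described by Aas (2014), Brossard and Leuridan (2016), and Baradat and Ventre (2022). Wang (2026) obtains the sharp rate when a fit exists only as a limit of scalings. These results concern $\theta=0$.

### 1.2 The literature on over-relaxation

Over-relaxation was proposed as an acceleration device by Peyré et al. (2019) and Thibault et al. (2021). The latter prove local convergence for positive matrices and $\omega<2$, and they remark that a fixed exponent may fail to converge. They secure global convergence by lowering $\omega$ adaptively, so that a relative entropy decreases in every step. We use their formula for this decrease.

The closest result for a fixed exponent is due to Lehmann et al. (2022). They prove global convergence for positive $A$ and $\omega<2/(1+\tau)$, where $\tau$ is the Birkhoff contraction ratio of $A$. Soma and Uschmajew (2024) give an operator version. This range contains no $\omega>1$ that serves all positive $2\times2$ matrices, and it does not cover matrices with zeros.

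Under (S2) the relative entropy need not decrease in every step, so we control it on average. The tools are the maximal ergodic theorems, a reverse maximal inequality of the kind used by Ornstein (1971), and an exponential integrability argument in the spirit of John and Nirenberg (1961). Our periodic example has a rotational symmetry. A similar symmetry underlies Ma's cycle for Bregman Douglas–Rachford splitting, as described by Lemley (2026).

### 1.3 Section overview

Section 2 shows that (1) cannot sustain stationary oscillations under (S1) or (S2). Section 3 deduces the limits (Theorem 1) and the convergence conditions (Theorem 2). Section 4 constructs cycles on matrices of controlled order (Theorem 3) and locates the threshold (Theorem 4).

## 2 Stationary sequences

A *line* $v$ is a row or a column, and $w_v$ denotes its target marginal. The *deficits* of the lines are
$$p_i(m)=\log\frac{r_i}{a_{i+}(2m)},\qquad p_j(m)=\log\frac{s_j}{a_{+j}(2m+1)}.$$
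A step multiplies a line by $e^{\omega p}$, so that
$$a_{i+}(2m+1)=r_ie^{\theta p_i(m)},\qquad a_{+j}(2m+2)=s_je^{\theta p_j(m)}.\tag{2}$$

The marginal totals can always be *normalized*. With $\lambda=r_+/s_+$, divide $A(t)$ by $s_+\lambda^{-\theta/(1-\theta)}$ for even $t$, and by $s_+\lambda^{1/(1-\theta)}$ for odd $t$. The new sequence obeys (1) for the marginals $r/r_+$ and $s/s_+$. Its row deficits are smaller by $(\log\lambda)/(1-\theta)$, and its column deficits are larger by the same amount.

**Lemma 1** (Boundedness) *If $\theta<1/2$, $r_+=s_+=1$, and the marginals have size at most $n$, then $\limsup_m|p_v(m)|\le\Lambda_0$ for every line $v$.*

*Proof* Let $P_t^+$ and $P_t^-$ be the largest positive part and the largest negative part of the deficits read from $A(t)$. By (2) the total of $A(t+1)$ is at most $e^{\theta P_t^+}$, whence $P_{t+1}^-\le\log n+\theta P_t^+$.

A line $v$ that has just been scaled has sum at least $w_ve^{-\theta P_t^-}$ in $A(t+1)$. The next step multiplies its entries by at least $e^{-\omega P_{t+1}^-}$. Hence
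$$P_{t+2}^+\le\theta P_t^-+\omega P_{t+1}^-\le(1+2\theta)\log n+\theta^2P_{t-1}^++\omega\theta P_t^+.$$
As $\theta^2+\omega\theta<1$, we get $\limsup P_t^+\le\Lambda_0$, and then $\limsup P_t^-\le\log n+\theta\Lambda_0\le\Lambda_0$. □

Put $\varphi(x)=e^x-1-x$ and
$$d(p)=\varphi(-p)-\varphi(\theta p)=e^{-p}-e^{\theta p}+\omega p.$$
For a stationary sequence $Z(m)\ge0$ let $Z^*=\sup_{h\ge1}h^{-1}\sum_{g=1}^hZ(g)$. The maximal and dominated ergodic theorems (Krengel 1985, Chap. 1) state that
$$\lambda\,\mathrm P(Z^*>\lambda)\le\mathrm EZ,\qquad \mathrm E(Z^*)^2\le4\,\mathrm EZ^2.\tag{3}$$
A matrix is *connected* when the bipartite graph of its positive entries is connected.

**Lemma 2** (Stationarity) *For every $c\in(0,2/3)$ there is $\theta_0(c)\in(0,1/2)$ with the following property. Assume (S1) or (S2), and let the marginals have totals $1$ and size at most $n$. Let $A(t)$, $t\in\mathbb Z$, be random connected weight matrices with a fixed pattern of zeros that obey (1). If the sequence is stationary and ergodic under $t\mapsto t+2$, then all deficits vanish almost surely.*

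*Proof* Lemma 1 and ergodicity give $|p_v(m)|\le\Lambda_0$ almost surely. Write $\langle F\rangle=\sum_vw_v\mathrm EF_v$, and write $\langle F;S\rangle$ when $F$ is restricted to an event $S$. We proceed in five steps.

The first step is a balance equation. For a positive entry, the stationary sequence $\log a_{ij}(2m)$ has the bounded increments $\omega(p_i(m)+p_j(m))$. By the ergodic theorem their mean is zero. Connectedness now shows that all rows have the same mean deficit, and that all columns have the opposite one. In particular $\langle p\rangle=0$. Computing the total of $A(t)$ by rows and by columns gives
$$\sum_js_je^{-p_j(m)}=\sum_ir_ie^{\theta p_i(m)},\qquad\sum_ir_ie^{-p_i(m+1)}=\sum_js_je^{\theta p_j(m)}.$$
Jensen's inequality yields $|\mathrm Ep_v|\le\theta\Lambda_0$, and taking expectations yields
$$X:=\langle\varphi(-p)\rangle=\langle\varphi(\theta p)\rangle.\tag{4}$$
We must show that $X=0$.

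For $p<0$, convexity gives $\varphi(\theta p)\le\theta\varphi(p)\le\theta\varphi(-p)$, so $d(p)>0$. On $[0,\infty)$ the function $d$ starts with $d(0)=d'(0)=0$, and is first strictly convex and then concave. Under (S1) we have $d(\Lambda_0)>0$, hence $d>0$ on $(0,\Lambda_0]$. Since $\langle d(p)\rangle=0$, this settles the case (S1).

Now assume (S2). Fix $\eta\in(3c/2,1)$ and put
$$\Lambda=\frac{2\eta}{3\theta^2},\qquad\sigma=\theta\Lambda.$$
For small $\theta$ we have $\Lambda\ge\Lambda_0$ and $\sigma\ge4$, and always $\theta\sigma\le1$. Constants $C$ depend only on $c$.

The second step compares the future deficits of a line with its present deficit. For every line define $q(m)=(\theta p(m-1)+p(m))/\omega$ and
$$M(m)=\sup_{h\ge1}\frac1h\sum_{g=1}^hq(m+g),\qquad R(m)=\sup_{h\ge1}\frac1h\sum_{g=1}^h\big(-p(m+g)\big).$$
Let $\pi_{ij}=a_{ij}(2m)/a_{i+}(2m)$. Evaluating the sum of row $i$ at time $2m+2h$ gives
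$$\exp\Big(-\omega\sum_{g=1}^hq_i(m+g)\Big)=\sum_j\pi_{ij}\exp\Big(\omega\sum_{g=0}^{h-1}p_j(m+g)\Big).$$
By Jensen's inequality, $M_i(m)\le\sum_j\pi_{ij}R_j(m-1)$. Apply the nondecreasing convex function $\Psi(x)=(e^x-e^2)_+$, multiply by $a_{i+}(2m)=r_ie^{-p_i(m)}$, and sum over $i$. By (2) the column sums are at most $s_je^\sigma$. The same argument applies to columns, and so
$$\langle e^{-p}\Psi(M)\rangle\le e^\sigma\langle\Psi(R)\rangle.$$

Let $Z=e^{-p/2}1_{\{p<-1\}}$, so that $Z^2\le4\varphi(-p)$. Convexity gives $e^{R/2}\le e^{1/2}+Z^*$, whence $\Psi(R)\le9(Z^*)^2$. Thus (3) implies $\langle\Psi(R)\rangle\le CX$.

Put $G=M-p$ and suppose $G>\sigma$. If $M\ge3$, then $e^G\le2e^{-p}\Psi(M)$. If $M<3$, then $p<-1$ and $e^G\le C\varphi(-p)$. Therefore $\langle e^G;G>\sigma\rangle\le Ce^\sigma X$.

Finally put $W=(M-q)/\omega$. We have
$$p(m)-q(m)=\theta\big(q(m)-p(m-1)\big)\le\theta G(m-1).\tag{5}$$
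Hence $W(m)\le\max\{G(m),G(m-1)\}$, and
$$\langle e^{W-\sigma};W>\sigma\rangle\le CX.\tag{6}$$

The third step is a reverse maximal inequality. Fix a line and a level $\lambda>\sigma$. As $\mathrm Eq\le\sigma$, the partial sums of $q-\lambda$ tend to $-\infty$. So there are arbitrarily large $m$ with $M(m)\le\lambda$. Let $m_1<m_2$ be consecutive indices of this kind. Because $M(m_1)\le\lambda$, the sum of $q(m)-\lambda$ over $m_1<m<m_2$ is nonpositive. The ergodic theorem gives $\langle q-\lambda;M>\lambda\rangle\le0$, that is,
$$\langle(M-\lambda)_+\rangle\le\omega\langle W;M>\lambda\rangle.\tag{7}$$

The fourth step extracts an exponential moment. For $\lambda\ge0$ define $y(\lambda)\ge0$ by
$$\eta\lambda=\sigma y+y^2/2.$$
The function $y$ is concave, with $y(0)=0$ and $y(\Lambda)=\sigma$. Hence $y(\lambda)\ge\theta\lambda$ on $[0,\Lambda]$. Moreover $y(2\sigma)\le2$.

Integrate (7) over $\lambda\ge2\sigma$ against the measure that gives mass $e^{y(x)}$ to $[2\sigma,x)$, for $x>2\sigma$. A primitive of $e^{y(\lambda)}$ is $(\sigma+y-1)e^y/\eta$. With $y=y(M)$ and $S=\{M>2\sigma\}$ we obtain
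$$\eta^{-1}\langle(\sigma+y-1)e^y;S\rangle\le\eta^{-1}(\sigma+1)e^2\langle1;S\rangle+\omega\langle We^y;S\rangle.$$
The first term on the right is at most $CX$, because (3) gives
$$(2\sigma-1)\langle1;S\rangle\le\langle(q-1)_+\rangle\le\langle(p-1)_+\rangle\le X.$$
For the second term use $We^y\le(\sigma+y)e^y+e^{W-\sigma}1_{\{W>\sigma\}}$ and (6). The result is
$$\Big(\frac1\eta-\omega-\frac1{\eta\sigma}\Big)\langle(\sigma+y)e^y;S\rangle\le CX.$$
The first factor tends to $1/\eta-1>0$ as $\theta\to0$. Since $M\le\Lambda$, for small $\theta$ we get
$$\langle e^{\theta M};M>2\sigma\rangle\le CX/\sigma\le C\theta X.\tag{8}$$

The fifth step returns to (4). The identity in (5) implies $p(m)\le M(m-1)+2\sigma$. Hence (8) gives $\langle\varphi(\theta p);p>4\sigma\rangle\le C\theta X$. For $0\le p\le4\sigma$ we have $\theta p\le4$, and so
$$\varphi(\theta p)\le C\theta^2p^2\le C\theta\min\{p,p^2\}\le C\theta\varphi(-p).$$
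For $p<0$ the same bound was noted in the first step. Thus (4) becomes $X\le C\theta X$, which forces $X=0$ when $\theta$ is small. □

## 3 The over-relaxed IPF procedure

A *biproportional scaling* of $A$ is a weight matrix that is a limit of positive row and column scalings of $A$. It is a *biproportional fit* when its marginals are $r$ and $s$. Let $J_A(I)$ be the set of columns with a positive entry in some row of $I$, and let a prime denote a set complement. We use three facts from Pukelsheim (2014).

- Two biproportional scalings of $A$ with equal marginals coincide (Theorem 1 there).
- The even subsequence of the ordinary IPF sequence converges to a biproportional scaling $B$ with column sums $s$. The row and column divisors of the single steps converge to positive numbers $\gamma_i=b_{i+}/r_i$ and $\delta_j$ (proof of Lemma 2(c), based on Gietl and Reffel 2013).
- The $L_1$-error of the ordinary sequence tends to the maximum in (10) below (Lemma 2(c)).

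The entries of the ordinary sequence converge along even steps, so the second fact implies
$$a_{ij}>0\Rightarrow\gamma_i\delta_j\ge1,\qquad b_{ij}>0\Rightarrow\gamma_i\delta_j=1.\tag{9}$$

**Theorem 1** (Limits) *Assume (S1) or (S2). For every weight matrix $A$ and all marginals of size at most $n$, the over-relaxed sequence satisfies*
$$\lim_ma_{ij}(2m)=\gamma_i^{\theta/(1-\theta)}b_{ij},\qquad\lim_ma_{ij}(2m+1)=\gamma_i^{-1/(1-\theta)}b_{ij}.$$
*If $\widehat A(t)$ arises from $A(t)$ by carrying out the next step with exponent $1$, then*
$$\lim_tf(\widehat A(t))=\max_I\big(r_I-s_{J_A(I)}+s_{J_A(I)'}-r_{I'}\big).\tag{10}$$

*Proof* By Lemma 1 and normalization, all line sums stay bounded away from zero and infinity. So the even iterates lie in a compact set of weight matrices, on which the double step is continuous. Let $\nu$ be a weak limit point of the empirical distributions of $A(0),A(2),\dots,A(2m-2)$. It is invariant under the double step, and it is carried by accumulation points of the even iterates.

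First we identify $\nu$. Under an ergodic component of $\nu$ the pattern of zeros is almost surely constant. Its connected blocks $I\times J$ evolve separately, and their marginals again have size at most $n$. We normalize each block and apply Lemma 2 to its two-sided stationary extension.

It follows that $\nu$-almost every matrix has, on each of its blocks, the form $\lambda^{-\theta/(1-\theta)}\tilde b_{ij}$ with $\lambda=r_I/s_J$. Here $\widetilde B$ has column sums $s_j$ and row sums $\tilde r_i=r_i/\lambda$. The next deficits are $(\log\lambda)/(1-\theta)$ for the rows of the block, and the negative of this number for its columns.

The entries $a_{ij}(2m)$ are bounded above, so $\int(p_i+p_j)\,d\nu\le0$ whenever $a_{ij}>0$. Multiplying by $(1-\theta)b_{ij}$ and summing gives
$$\int\sum_i(b_{i+}-\tilde r_i)\log\frac{r_i}{\tilde r_i}\,d\nu\le0.$$
Both $B$ and $\widetilde B$ have column sums $s$. By (9) the integrand therefore equals
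$$\sum_i(b_{i+}-\tilde r_i)\log\frac{b_{i+}}{\tilde r_i}+\sum_{i,j}\tilde b_{ij}\log(\gamma_i\delta_j).$$
All these terms are nonnegative, so $\tilde r_i=b_{i+}$ almost surely. Since $\widetilde B$ is a biproportional scaling of $A$, uniqueness gives $\widetilde B=B$. Thus every $\nu$ is the point mass at the asserted even limit. In particular this matrix is an accumulation point, and
$$\lim_m\frac1m\log a_{ij}(2m)=-\frac{\omega}{1-\theta}\log(\gamma_i\delta_j)\qquad\text{whenever }a_{ij}>0.$$
So the entries with $\gamma_i\delta_j\ne1$ decay exponentially.

Next we pass from averages to convergence. On the cells with $\gamma_i\delta_j=1$ define
$$x_{ij}(t)=\gamma_i^{-\theta/(1-\theta)}a_{ij}(t)\ \ (t\text{ even}),\qquad x_{ij}(t)=\gamma_i^{1/(1-\theta)}a_{ij}(t)\ \ (t\text{ odd}),$$
and put $x_{ij}(t)=0$ elsewhere. These matrices obey (1) for the marginals of $B$, up to factors $1+O(\varepsilon_t)$ with $\sum_t\varepsilon_t<\infty$. Consider the relative entropy
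$$K(t)=\sum_{i,j}\Big(b_{ij}\log\frac{b_{ij}}{x_{ij}(t)}-b_{ij}+x_{ij}(t)\Big)\ge0.$$
As in Thibault et al. (2021), substitution gives
$$K(t)-K(t+1)=\sum_v\bar w_v\,d(\bar p_v)+O(\varepsilon_t).$$
The sum runs over the lines scaled in this step, $\bar w_v$ are their sums in $B$, and $\bar p_v$ are their deficits in $((x_{ij}(t)))$.

If $K(t)$ is small, these deficits are close to zero, where $d\ge0$. In that case $K(t+1)\le K(t)+O(\varepsilon_t)$. Since $\liminf K(t)=0$ and the errors are summable, $K(t)$ tends to zero. This proves both limits.

By (9), the matrices $\widehat A(t)$ tend to $B$ along odd $t$, and to $((b_{ij}/\gamma_i))$ along even $t$. These are the two limits of the ordinary sequence, which gives (10). □

For $\theta=0$ the next statement is Theorem 3 of Pukelsheim (2014).

**Theorem 2** (Convergence) *Assume (S1) or (S2). For every weight matrix $A$ and all marginals of size at most $n$, these conditions are equivalent:*

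(a) *The over-relaxed sequence $A(t)$ converges.*

(b) *$A$ has a biproportional fit to $r$ and $s$.*

(c) *Some nonnegative matrix with marginals $r$ and $s$ vanishes wherever $A$ does.*

(d) *$r_+=s_+$, and $r_I\le s_{J_A(I)}$ for all sets $I$ of rows.*

(e) *$f(A(t))\to0$.*

*When they hold, the limit is the biproportional fit.*

*Proof* Conditions (b), (c), and (d) do not involve $\theta$. By the case $\theta=0$, each of them is equivalent to $f(B)=0$, that is, to $\gamma_i=1$ for all $i$. In this case both limits in Theorem 1 equal the fit $B$, so (a) and (e) hold.

If some $\gamma_i\ne1$, the sum of row $i$ tends to $\gamma_i^{1/(1-\theta)}r_i$ along even steps and to $\gamma_i^{-\theta/(1-\theta)}r_i$ along odd steps. Then (a) and (e) fail. □

## 4 Periodic sequences

We prescribe periodic divisors and then solve for the matrix. This is a linear problem.

**Lemma 3** (Periodicity) *Let $h_1,\dots,h_N$ be real functions on $\mathbb Z/T\mathbb Z$, and put $u_\alpha(l)=h_\alpha(l)-h_\alpha(l-1)$. Suppose that positive numbers $v_\alpha$ and $c_{\alpha\beta}(k)=c_{\beta\alpha}(1-k)$ satisfy*
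$$\sum_{\beta,k}c_{\alpha\beta}(k)\,e^{-\omega h_\beta(l-k)}=v_\alpha e^{\theta h_\alpha(l-1)+h_\alpha(l)}\qquad\text{for all }\alpha,l.\tag{11}$$
*Index rows and columns by pairs $(\alpha,i)$ with $i\in\mathbb Z/T\mathbb Z$, and give them the targets $v_\alpha$. Then some positive matrix has a periodic over-relaxed sequence, in which each of the deficits $-u_\alpha(l)$ occurs in every step.*

*Proof* For row $(\alpha,i)$ and column $(\beta,j)$, let the entry of $A(2m)$ be
$$c_{\alpha\beta}(i-j+1)\exp\big(-\omega h_\alpha(i+m)-\omega h_\beta(j+m)\big).$$
For $A(2m+1)$ replace $i+m$ by $i+m+1$. By (11), row $(\alpha,i)$ of $A(2m)$ sums to $v_\alpha e^{u_\alpha(i+m+1)}$. By (11) and the symmetry, column $(\beta,j)$ of $A(2m+1)$ sums to $v_\beta e^{u_\beta(j+m+1)}$. Hence (1) holds, and we take $A=A(-1)$. □

**Theorem 3** (Cycling) *For every sufficiently small $\theta>0$ there is a positive $n\times n$ matrix with*
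$$\log n\le\theta^{-2}+O(\theta^{-3/2})$$
*whose over-relaxed sequence, for marginals all equal to $1$, is periodic and violates (a) and (e).*

*Proof* Put
$$\kappa=\theta^{-1/2},\quad N=\lceil e^{1/\theta+20\kappa}\rceil,\quad Y=\log N,\quad T=2N-1,\quad\rho=Y^{-2}.$$
In this proof $k'=T+1-k$. All constants are absolute, and a quantity is called *small* when it is $O(e^{-\kappa/10})$. Note that $1\le\theta Y=1+o(1)$. There are five steps.

The first step defines the functions $h_\alpha$. Let $y_k=\log(N/k)$ and $g_k=\kappa+2y_k$. Define $Q_1,\dots,Q_N$ by
$$Q_{N-1}=5\kappa,\qquad Q_{k-1}-Q_k=g_k/k\quad(2\le k\le N).$$
Put $D_0=0$, $D_k=kQ_k$, $V_k=D_k-D_{k-1}$, and $L=V_1$. Then $V_k=Q_{k-1}-g_k$ for $k\ge2$. Thus $V_1-V_2=g_2$, $V_N=4\kappa$, and $0<V_k-V_{k+1}\le g_k/k$ for $2\le k<N$. Comparison with an integral gives $V_k=y_k^2+\kappa y_k+O(Y)$, whence
$$\theta L=Y+21\kappa+O(1),\qquad\log k-O(1)\le\theta(L-V_k)\le3\log k+O(1).\tag{12}$$

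Fix parameters $\xi_\alpha\in[-1,1]$ for $\alpha<N$; all estimates are uniform in them. Put
$$b_\alpha=3\kappa+\log(N-\alpha)+\xi_\alpha,\qquad w_\alpha=e^{-V_\alpha-b_\alpha}\quad(\alpha<N),\qquad w_N=1.$$
The sums $\sum_{\alpha<N}e^{-b_\alpha}$ and $\sum_{\alpha<N}w_\alpha$ are small. Define $J_N=Y+10\kappa$, and define the other $J_\alpha$ by
$$w_\alpha e^{J_\alpha}=(1+\rho)e^{\theta V_\alpha}\quad(1<\alpha<N),\qquad w_1e^{J_1}=e^{\theta L}-\rho\sum_{1<\alpha<N}e^{\theta V_\alpha}.$$
By (12) the subtracted term is $O(e^{\theta L}/Y)$. Hence $J_\alpha=\omega V_\alpha+b_\alpha+o(1)$ for all $\alpha<N$. For $1<\alpha<N$ we find
$$J_\alpha-Q_{\alpha-1}=2\kappa+\log(N-\alpha)+\theta V_\alpha-2y_\alpha+O(1).$$
This is $O(Y)$ and at least $\kappa$. Indeed, for $\alpha\le N/2$ use $Y+y_\alpha^2/Y\ge2y_\alpha$, and otherwise $y_\alpha<1$.

Put $U_1=0$ and $U_\alpha=Q_{\alpha-1}-\varepsilon_\alpha/(\alpha-1)$ for $\alpha\ge2$. Here $\varepsilon_N=J_N$, and
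$$\Big(\omega-\frac{\theta}{\alpha-1}\Big)\varepsilon_\alpha=\log(1+\rho)+\theta(J_\alpha-Q_{\alpha-1})\qquad(1<\alpha<N).\tag{13}$$
Thus $0<\varepsilon_\alpha=O(1)$ for $1<\alpha<N$, and $0\le U_\alpha\le J_\alpha-\kappa$ for all $\alpha$.

Let $H_\alpha=J_\alpha+(\alpha-1)U_\alpha$. Then $H_N=D_{N-1}$, and $H_\alpha=D_\alpha+\theta V_\alpha+b_\alpha+O(1)$ for $\alpha<N$. Since $D_N-D_\alpha\ge V_{\alpha+1}+4\kappa(N-\alpha-1)$, we get $D_\alpha\le H_\alpha\le D_N$ for $\alpha<N$. Now define $h_\alpha(0)=0$ and
$$h_\alpha(l)=H_\alpha-U_\alpha(\alpha-l)_+\quad(1\le l<N),\qquad h_\alpha(l)=\min\{H_\alpha,D_{T-l}\}\quad(N\le l\le T).$$
Each $h_\alpha$ is concave on $[0,T]$, with $h_\alpha(1)=J_\alpha$, $h_\alpha(T-1)=L$, and $h_\alpha(T)=0$. We have $u_\alpha(N)\ge-V_N$. For $k<N$ we have $-V_k\le u_\alpha(k')\le0$, with equality on the left if $\alpha\ge k$.

The second step compares the right-hand sides of (11). For a *position* $(\alpha,l)$, $1\le l\le T$, put
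$$\mu_\alpha(l)=w_\alpha e^{\theta h_\alpha(l-1)+h_\alpha(l)}.$$
This is log-concave in $l$. For $k<N$ we have $\mu_N(k')=e^{\omega D_{k-1}+\theta V_k}$ and $\mu_\alpha(k')\le w_\alpha\mu_N(k')$. For $k<N$ define
$$R_\alpha(k)=\mu_\alpha(k)/\mu_N(k'),\qquad F_\alpha(k)=R_\alpha(k)e^{\theta V_k}/\mu_\alpha(1).$$
Direct substitution gives
$$\log F_\alpha(k)=\theta(J_\alpha-U_\alpha)+\omega(k-1)(U_\alpha-Q_{k-1})\qquad(2\le k\le\alpha).\tag{14}$$
By (13) this means that $R_\alpha(\alpha)=1$ and $F_\alpha(\alpha)=1/(1+\rho)$ for $1<\alpha<N$. Moreover $1/2\le R_1(1)\le1$, all $R_\alpha(1)\le2$, and $R_N(1)$ is small. We claim that
$$R_\alpha(k)+F_\alpha(k)\le\begin{cases}Ce^{-V_\alpha-4\kappa(k-\alpha-1)},&k>\alpha,\\[2pt] C\big(1+(\alpha-k)/2\big)^{-\kappa/2},&2\le k<\alpha.\end{cases}\tag{15}$$

For $k>\alpha$ we have $\mu_\alpha(k)\le\mu_\alpha(\alpha)e^{\theta u_\alpha(\alpha)}$ and
$$\log\frac{\mu_N(k')}{\mu_N(\alpha')}\ge\theta V_{\alpha+1}+V_\alpha+4\kappa(k-\alpha-1).$$
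Since $\theta u_\alpha(\alpha)\le\theta V_{\alpha+1}+O(1)$ and $F_\alpha(k)\le2R_\alpha(k)$, the first bound follows.

For $2\le k<\alpha$ put
$$\Delta=(k-1)(Q_{k-1}-Q_{\alpha-1})\ge\kappa(k-1)\log\frac\alpha k\ge\kappa\log\Big(1+\frac{\alpha-k}2\Big).$$
By (14), $F_\alpha(k)\le Ce^{-\Delta}$. If $\alpha<N$, then $R_\alpha(k)\le2F_\alpha(k)$. If $\alpha=N$, then (14) gives $\log R_N(k)\le O(1)-\Delta+J_N(N-k)/(N-1)$. The last term is at most $\Delta/2$, because $\Delta$ is concave in $k$, equals $L-5\kappa$ at $k=2$, and vanishes at $k=N$. This proves (15).

In particular, the sums of $(2+|\alpha-k|)(R_\alpha(k)+F_\alpha(k))$ over $k\ge2$, $k\ne\alpha$, are small when either index is held fixed.

The third step chooses the coefficients. A *link* with ends $(\alpha,k)$ and $(\beta,k')$ contributes its value to $c_{\alpha\beta}(k)$ and to $c_{\beta\alpha}(k')$, only once if the two ends coincide. We use three kinds of links.

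| Kind | First end | Second end | Range |
|---|---|---|---|
| I | $(\alpha,k)$ | $(N,k')$ | $\alpha\le N$, $k<N$ |
| II | $(\alpha,k')$ | $(k,k)$ | $\alpha<N$, $k<N$ |
| III | $(\alpha,N)$ | the same | $\alpha\le N$ |

The *nominal value* of a link is $\mu$ at its first end. The exceptions are the first ends $(\alpha,1)$ with $1<\alpha<N$, which get the smaller value $\rho e^{\theta V_\alpha}$.

Consider an end $(\alpha,k)$ of a link with nominal value $\bar c$ and other end $(\beta,k')$. Its *load* on the position $(\alpha,l)$ is
$$\bar c\,e^{-\omega h_\beta(l-k)}/\mu_\alpha(l).$$
The load at $l=k$ is its *peak*. All peaks are at most $1$. We call the following loads *main loads*:

- the peaks of all first ends;
- the peaks of the second ends of kind I whose first end is $(k,k)$, or is $(\alpha,1)$ with $\alpha<N$;
- the load $1/(1+\rho)$ that the first end $(\alpha,\alpha)$ puts on $(\alpha,1)$, for $1<\alpha<N$.

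By construction, the main loads on every position add up to exactly $1$.

The fourth step shows that the other loads on every position have a small sum. The other peaks are the numbers $R_\alpha(k)$ with $k\ge2$ and $\alpha\ne k$, the number $R_N(1)$, and the peaks of second ends of kind II. The latter are at most $2w_\alpha$, where $(\alpha,k')$ is the first end. Their sum on each position is small.

A load is log-convex in $l$ on $[1,k]$ and on $[k,T]$. It therefore suffices to bound it at $l=1$ and $l=k-1$, and at $l=k+1$ and $l=T$, and to sum over all ends with the same $\alpha$. Two exceptions are estimated directly below. Let $\pi$ be the peak of the end under consideration, and $\pi'$ that of the other end.

*The point $l=k-1\ge2$.* Since $u_\alpha(2)\le L$ and $u_\alpha(3)\le Q_2$, the load is
$$\pi e^{\theta u_\alpha(k-1)+u_\alpha(k)-\omega L}\le\pi e^{Q_2-L}=2\pi e^{-\kappa/2}/N.$$
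The peaks belonging to $\alpha$ total at most $2T$, so the sum is small.

*The point $l=1<k$.* The load is $\pi'w_\beta e^{-\theta u_\beta(k')}/\mu_\alpha(1)$.

- First ends of kind I give $F_\alpha(k)$, with a small sum over $k\ne\alpha$. The end $k=\alpha$ is the first exception, as it has a main load here. On $2\le l<\alpha$ its load is $\exp\big(\omega(\alpha-l)(U_\alpha-Q_{\alpha-l})\big)\le e^{-\kappa/2}$.
- Second ends of kind I have $u_\beta(k')\ge0$, and give at most $2Ne^{-J_N}$ in total.
- First ends of kind II have $u_\beta(k')\ge0$ and $\mu_\alpha(1)\ge1$. Second ends of kind II have $u_\beta(k')\ge-V_\alpha$ and $\mu_\alpha(1)\ge e^{\theta V_\alpha}$. In each case the total is at most $\sum_{\beta<N}w_\beta$.
- Kind III gives at most $e^{\theta V_N-J_\alpha}$.

*The point $l=T>k$.* The load is $\pi'w_\beta e^{u_\beta(k')-\theta L}/w_\alpha$.

- A first end of kind I gives at most $R_\alpha(k)e^{-V_k-\theta L}/w_\alpha$. By (15) the total is $O(e^{b_\alpha-\theta L})$ for $\alpha<N$. For $\alpha=N$ it is $O(Ne^{-\theta L})$.
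- Second ends of kind I give at most $e^{-\theta L}\sum_\beta w_\beta(\beta e^{U_\beta}+N)$. For $1<\beta<N$ we have
$$\beta w_\beta e^{U_\beta}\le\beta e^{g_\beta-b_\beta}\le\frac{Ce^{-2\kappa}N^2}{\beta(N-\beta)}.$$
Also $U_N\le5\kappa$. So the total is $O(Ne^{5\kappa-\theta L})$.
- First ends of kind II have $\pi'\le2w_\alpha$, and give at most $2e^{-\theta L}\sum_\beta w_\beta e^{U_\beta}$. The preceding estimate covers this sum.
- For a second end of kind II with $\beta\ge\alpha$ we have $u_\beta(k')=-V_\alpha$, and the load is $w_\beta e^{b_\alpha-\theta L}$. If $\beta<\alpha$, then $w_\beta\le Cw_\alpha$ and the load is $O(e^{-\theta L})$.
- Kind III gives at most $e^{5\kappa-\theta L}$.

All these totals are small, by (12).

*The point $l=k+1<T$.* The load is at most $\pi\exp\big(-\omega(u_\alpha(k+1)+J_\beta)\big)$.

- First ends of kind I give at most $Ne^{V_N-J_N}$ in total. Second ends of kind II give at most $2\sum_{\beta<N}w_\beta$. Kind III gives at most $e^{V_{N-1}-J_\alpha}\le e^{-\kappa}$.
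- A first end $(\alpha,j')$ of kind II has $j\ge3$, and gives at most $e^{\omega(V_{j-1}-J_j)}$. We have
$$V_{j-1}-V_j\le g_{j-1}/(j-1)\le\theta V_j+O(1).$$
For $j\le Y$ this follows from (12) and $g_2/2\le Y+\kappa/2$. For $j>Y$ the middle term is $O(1)$. So the load is $O(e^{-b_j})$, with a small sum.

The second ends $(N,j')$ of kind I, with first end $(\beta,j)$, form the second exception. For $2\le i<j$ the load on $(N,i')$ equals
$$R_\beta(i)\,\frac{\mu_\beta(j)}{\mu_\beta(i)}\,e^{-\omega h_\beta(j-i)}.$$
Here
$$\log\frac{\mu_\beta(j)}{\mu_\beta(i)}\le\omega U_\beta\min\{j-i,(\beta+1-i)_+\},\qquad h_\beta(j-i)=J_\beta+U_\beta\big(\min\{j-i,\beta\}-1\big).$$
So the load is at most $R_\beta(i)e^{-\kappa}$ for $j\le\beta+1$, and at most $R_\beta(i)e^{-J_\beta}$ for $j\ge\beta+2$. Since $(N-\beta)e^{-J_\beta}\le e^{-\kappa}$, the sum over $j$ and $\beta$ is at most
$$e^{-\kappa}\sum_\beta(2+|\beta-i|)R_\beta(i),$$
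which is small by (15). This completes the fourth step.

The fifth step solves (11) exactly. Multiply the nominal value of the link with first end $(\alpha,k)$ by an unknown $z_{\alpha,k}$. Put $v_\alpha=x_\alpha w_\alpha$, with $x_N=1$ and the other $x_\alpha$ unknown. After division by $\mu_\alpha(l)$, (11) is a system of $NT$ linear equations in $NT$ unknowns.

If only main loads are kept, the equations are $z_{k,k}=1$ for $1<k<N$, together with
$$\frac{\rho z_{\alpha,1}+z_{\alpha,\alpha}}{1+\rho}=x_\alpha\quad(1<\alpha<N),\qquad R_1(1)z_{1,1}+\rho\sum_{1<\alpha<N}e^{\theta(V_\alpha-L)}z_{\alpha,1}=1,$$
and $z_{\alpha,k}=x_\alpha$ for all other first ends. Setting all unknowns equal to $1$ solves this reduced system. It is triangular in the following order: $z_{\alpha,\alpha}$, $x_\alpha$, $z_{\alpha,1}$ for $1<\alpha<N$, then $z_{1,1}$, $x_1$, and the rest. Its inverse has maximum norm $O(1/\rho)=O(Y^2)$.

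By the fourth step, the full system is a perturbation of norm $O(e^{-\kappa/10})$. Hence it has a unique solution, in which all unknowns are $1+o(1)$ and depend continuously on $\xi$. This remains true if we add to every $c_{\alpha\beta}(k)$ a sufficiently tiny positive constant, independent of $\xi$. Lemma 3 now gives a positive matrix with a periodic sequence. The deficit $L$ occurs in every step, so (e) fails. By (2), convergence would force all deficits to tend to zero, so (a) fails too.

It remains to make the marginals equal. Let $w_\alpha^0$ be the weights at $\xi=0$. Put $G=\lceil2/\min_\alpha w_\alpha^0\rceil$ and $n_\alpha=\lceil Gw_\alpha^0\rceil$. The continuous map
$$\xi\mapsto\Big(\log x_\alpha(\xi)-\log\frac{n_\alpha}{Gw_\alpha^0}\Big)_{\alpha<N}$$
sends $[-1,1]^{N-1}$ into itself. By Brouwer's theorem it has a fixed point, and there $v_\alpha=n_\alpha/G$ for all $\alpha$.

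Split every line $(\alpha,i)$ into $n_\alpha$ equal parts, and multiply the matrix and the marginals by $G$. Both operations commute with (1), and all marginals become $1$. The new matrix has order $n=T\sum_\alpha n_\alpha=O(TG)$. Thus $\log n\le L+O(Y)=\theta^{-2}+O(\theta^{-3/2})$. □

Let $\theta_n$ be the supremum of all $\bar\theta<1$ with the following property: conditions (a)–(e) are equivalent for all $\theta\in[0,\bar\theta]$, all weight matrices, and all marginals of size at most $n$.

**Theorem 4** (Threshold) *The numbers $\theta_n$ satisfy*
$$\sqrt{2/3}\ \le\ \liminf_{n\to\infty}\theta_n\sqrt{\log n}\ \le\ \limsup_{n\to\infty}\theta_n\sqrt{\log n}\ \le\ 1.$$

*Proof* For $c<2/3$ and large $n$, every positive $\theta\le\sqrt{c/\log n}$ satisfies (S2), so Theorem 2 applies. For $c>1$ and large $n$, Theorem 3 with $\theta=\sqrt{c/\log n}$ gives a positive matrix of order at most $n$. With unit marginals it satisfies (c) and violates (a). □
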